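# Ordered Completion of Fuzzy Answer Set Programs via Truncation of Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy answer set programming (FASP) lets the atoms of a logic program take degrees in $[0,1]$. Alviano and Peñaloza (2015) compute fuzzy stable models through satisfiability modulo theories, using a quantifier-free *ordered completion* for a class of recursive programs. This paper gives a short, self-contained proof that ordered completion is correct when heads use only Gödel conjunction and Łukasiewicz disjunction, and Łukasiewicz disjunction in bodies is non-recursive. The proof truncates some degrees of a stable model and inspects a rule that becomes violated. It needs no convergence bound for the immediate consequence operator and no shifting theorem, and it dispenses with the original hypothesis of head cycle freeness. The ranks that witness the theorem are redefined, because the original ones fail on a two-rule program; the two definitions agree whenever the original one works. Separately, the original shift of Gödel disjunction is shown to be incorrect, and a repaired shift is proved correct for head cycle free programs without repeated head atoms.

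## 1 Introduction

In answer set programming (ASP) the solutions of a problem are described as the stable models of a logic program (Gelfond and Lifschitz 1991). Fuzzy answer set programming (FASP) replaces the two truth values by the interval $[0,1]$ (Van Nieuwenborgh et al. 2007; Lee and Wang 2014). Rules then become inequalities between degrees, and a disjunctive head can divide a degree among several atoms.

**Example 1.** Two servers share a unit of load, and each must carry at least as much as the other. This is expressed by $\{p\oplus q\leftarrow 1,\ p\leftarrow q,\ q\leftarrow p\}$, whose only stable model gives degree $0.5$ to both atoms. Neither degree can be lowered, because the first rule holds with no slack. ∎

Alviano and Peñaloza (2015), cited below as AP, translate FASP programs into satisfiability modulo theories (SMT). Their general translation restates the definition of stable model with a universal quantifier. Removing that quantifier in the presence of recursion is the hard part, and it is the subject of their final theorem (AP, Theorem 5), the main result reproved here. The theorem concerns head cycle free (HCF) programs with head connectives $\barwedge,\oplus$ and non-recursive $\oplus$ in bodies. It says that their stable models are captured by an *ordered completion*, in which atoms receive ranks and are supported by atoms of smaller rank. Such rankings come from classical ASP (Ben-Eliyahu and Dechter 1994; Fages 1994; Janhunen 2004).

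The proof in AP simplifies the program and then invokes a shifting theorem, proved through a non-deterministic sequence of minimal models. It next describes stable models as least fixpoints, bounds the number of iterations by an argument on chains of inferences, and relates iterations to ranks by two inductions.

The proof given here keeps only the simplification, and then works on the unshifted program (Section 4.2). Given a stable model and a nonempty set $U$ of atoms of positive degree, we slightly truncate the largest degrees in the first component that meets $U$. Some rule must break, and that rule supports an atom of $U$ from outside $U$. Ranks are obtained by repeating this observation. The converse direction is a least counterexample argument. No external result is used, and head cycles such as the one in Example 1 do no harm.

Several ingredients have precedents. In the terminology of Van Nieuwenborgh et al. (2007), the key lemma says that a stable model has no unfounded set of positive atoms. Janssen et al. (2012) prove this by fixpoints for atomic heads and t-norm bodies. Blondeel et al. (2014) use acyclic choices of supporting rules for programs with $\oplus$ in heads and $\otimes$ in bodies. Mushthofa et al. (2015) shift $\oplus$ when no cycle passes through a disjunctive body, so the idea that head cycles can be tolerated is not new. (These two papers are described from memory.) Taking the first component is the usual splitting argument (Lifschitz and Turner 1994), and taking the extreme value first recalls Knuth (1977). The contribution is the single truncation step, which treats disjunctive heads, recursion and non-recursive disjunctive bodies together. We know of no other published proof of AP's theorem.

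Two statements of AP need repair. First, the particular ranks named in their Theorem 5 do not always satisfy the ordered completion (Example 3). We leave the translation unchanged and use ranks that do, and that equal theirs whenever theirs work. Second, their shifting theorem is false for Gödel disjunction (Example 2). Section 3.1 gives a corrected version with a short proof, although the main theorem no longer depends on it. The hardness result and the refined completion of AP (their Theorems 1 and 4) are not treated here.

## 2 Background

The notation follows AP.

### 2.1 Fuzzy Answer Set Programming

An *atom* is a propositional atom or a constant in $[0,1]$. *Expressions* are built from atoms with the negation ${\sim}$ and four binary connectives, evaluated by

$$
{\sim}x=1-x,\qquad x\otimes y=\max\{x+y-1,0\},\qquad x\oplus y=\min\{x+y,1\},
$$

$$
x\barwedge y=\min\{x,y\},\qquad x\veebar y=\max\{x,y\}.
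$$

A *rule* has the form $p_1\odot\cdots\odot p_n\leftarrow\beta$, where $n\ge1$, the $p_i$ are atoms, $\odot$ is a binary connective, and $\beta$ is an expression. A *program* $\Pi$ is a finite set of rules, and $\mathit{At}(\Pi)$ is its set of propositional atoms. The set $\mathit{pos}(\beta)$ contains the propositional atoms with an occurrence in $\beta$ outside every negation.

An *interpretation* $I:\mathit{At}(\Pi)\to[0,1]$ satisfies $\alpha\leftarrow\beta$ if $I(\alpha)\ge I(\beta)$. We write $J\subseteq I$ for the pointwise order and $J\subset I$ for its strict version. The *reducts* $\beta^I$ and $\Pi^I$ replace each maximal subexpression ${\sim}\gamma$ by the constant $1-I(\gamma)$. A model $I$ of $\Pi$ is *stable*, written $I\in\mathit{SM}(\Pi)$, if no $J\subset I$ satisfies $\Pi^I$.

The value $J(\beta^I)$ is nondecreasing in $J$, depends on $J$ only through $\mathit{pos}(\beta)$, and equals $I(\beta)$ when $J=I$. These three facts are used without further mention.

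The *dependency graph* has an arc from each propositional head atom of a rule $\alpha\leftarrow\beta$ to each atom of $\mathit{pos}(\beta)$. Its strongly connected components are the *components* of the program. We list them in an order in which **no arc leads to a later component**.

### 2.2 Satisfiability Modulo Theories

Theories are sets of formulas of linear real arithmetic with if-then-else terms, so $\min$ and $\max$ are available as abbreviations. A structure $\mathcal A$ gives a real value to each constant symbol. The formula $t\in[1..N]$ stands for $t=1\vee\cdots\vee t=N$. An empty maximum is $0$, and an empty disjunction is false.

## 3 Structure Simplification

The rewriting $\mathit{simp}$ (Mushthofa et al. 2014; AP, Section 3) consists of steps of three kinds:

- **(S1)** replace a subexpression $\beta$ of a body by a fresh atom $a$, and add $a\leftarrow\beta$;
- **(S2)** replace $p_1\barwedge\cdots\barwedge p_n\leftarrow\beta$ by the rules $p_i\leftarrow\beta$;
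- **(S3)** replace $\alpha\leftarrow\beta\veebar\gamma$ by $\alpha\leftarrow\beta$ and $\alpha\leftarrow\gamma$.

In the result, no head contains $\barwedge$, and each body has at most one connective, which is not $\veebar$.

**Proposition 1.** *For every program $\Pi$, restriction to $\mathit{At}(\Pi)$ is a bijection from $\mathit{SM}(\mathit{simp}(\Pi))$ to $\mathit{SM}(\Pi)$.*

As in AP, $\Pi$ has *non-recursive $\oplus$ in rule bodies* if, in each rule of $\mathit{simp}(\Pi)$ whose body $\beta$ has connective $\oplus$, no atom of $\mathit{pos}(\beta)$ shares a component of $\mathit{simp}(\Pi)$ with a head atom.

### 3.1 Shifting heads

Shifting solves a rule for each of its head atoms. Given $p_1\odot\cdots\odot p_n\leftarrow\beta$ with $n\ge2$, let $\alpha_i$ be the head with position $i$ deleted. The program $\mathit{shift}(\Pi)$ replaces the rule by the $n$ rules $p_i\leftarrow\beta_i$, where

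$$
\beta_i:=\begin{cases}
\beta\otimes{\sim}\alpha_i & \text{if }\odot=\oplus,\\
\lceil\beta\rceil\otimes(\beta\oplus{\sim}\alpha_i) & \text{if }\odot=\otimes,\\
\lceil\beta\otimes{\sim}\alpha_i\rceil\barwedge\beta & \text{if }\odot=\veebar.
\end{cases}\tag{1}
$$

Here $\lceil\gamma\rceil$ stands for a fresh atom $q$ accompanied by the rules $q\leftarrow\gamma$ and $q\leftarrow q\oplus q$. Heads with $\barwedge$ are split by (S2), and rules with atomic heads are kept.

The first two lines of (1) are those of AP, who distribute the negation over $\alpha_i$. This changes no value in any reduct. The third line replaces their construction, which loses stable models.

**Example 2.** The program $\{p_1\veebar p_2\leftarrow1\}$ has a stable model with $p_1=1$ and $p_2=0$. Apart from rules subsumed by $q_2\leftarrow 1$, its shift in AP is

$$
\begin{gathered}
p_1\leftarrow 1\barwedge q_1,\qquad p_2\leftarrow1\barwedge{\sim}q_1\barwedge q_2,\qquad q_2\leftarrow 1,\\
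q_1\leftarrow(p_1\veebar p_2)\otimes{\sim}p_2,\qquad q_1\leftarrow q_1\oplus q_1 .
\end{gathered}
$$

In any model with $p_1=1$ and $p_2=0$, lowering $p_1$ and $q_1$ to $0$ gives a model of the reduct. So no such model is stable. ∎

A program is *HCF* if no head has two positions occupied by atoms of the same component. Repeated propositional atoms are thus excluded, and they have to be: $\{p\oplus p\leftarrow1,\ p\leftarrow p\oplus p\}$ has a stable model, while its shift has none.

**Theorem 1.** *If $\Pi$ is HCF and $\mathit{shift}$ is defined by (1), then restriction to $\mathit{At}(\Pi)$ is a bijection from $\mathit{SM}(\mathit{shift}(\Pi))$ to $\mathit{SM}(\Pi)$.*

## 4 Translation into SMT

Regard propositional atoms as constant symbols. Let $\mathit{out}(\beta)$ be the term obtained from $\beta$ by expanding each connective into its arithmetic definition. If a structure gives each $p$ the value $I(p)$, then $\mathit{out}(\beta)$ has value $I(\beta)$.

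The general translation of AP also uses a copy of this term in which atoms outside negations become variables $x_p$. For $x_p=J(p)$ the copy has value $J(\beta^I)$. That translation asserts that $I\models\Pi$, and that every $J\subseteq I$ satisfying $\Pi^I$ equals $I$. This is the definition of stability, which is the content of AP's Theorem 3. The translations below avoid the quantifier over $J$.

### 4.1 Completion

Let $Q$ be a program with atomic heads. Its *completion* $\mathit{comp}(Q)$ contains $c\ge\mathit{out}(\gamma)$ for each rule $c\leftarrow\gamma$ with a numeric head and, for each $p\in\mathit{At}(Q)$, the formula

$$
p\in[0,1]\ \wedge\ p=\max\{\mathit{out}(\gamma)\mid p\leftarrow\gamma\in Q\}.
$$

It says that $I\models Q$ and that each atom of positive degree has the same value as one of its bodies.

### 4.2 Ordered Completion

Let $N=|\mathit{At}(Q)|$, and take a new constant symbol $r_p$ for each $p\in\mathit{At}(Q)$. The *ordered completion* $\mathit{ocomp}(Q)$ adds to $\mathit{comp}(Q)$ the formulas

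$$
r_p\in[1..N]\ \wedge\ \Big(p>0\rightarrow\bigvee_{p\leftarrow\gamma\in Q}\big(p=\mathit{out}(\gamma)\ \wedge\ r_p=1+\max_{q\in\mathit{pos}(\gamma)}r_q\big)\Big).\tag{2}
$$

The empty maximum is $0$, as in AP's example and proof. The value $1$ in their definition is a misprint.

For the rest of this section, $\Pi$ has head connectives among $\barwedge,\oplus$ and non-recursive $\oplus$ in rule bodies, and $P:=\mathit{simp}(\Pi)$. Every rule of $P$ has the form $p_1\oplus\cdots\oplus p_n\leftarrow\beta$ with $n\ge1$. Since bodies never exceed $1$, an interpretation $J$ satisfies the reduct of this rule exactly when $\sum_iJ(p_i)\ge J(\beta^I)$. Call the rule *exact* in $I$ if

$$
\textstyle\sum_i I(p_i)=I(\beta).
$$

The hypothesis on bodies enters only through the following property.

> $(\ast)$ If $q\in\mathit{pos}(\beta)$ lies in the component of some $p_i$, then $J(\beta^I)\le J(q)$ for all $I$ and $J$.

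Indeed, the connective of such a body is neither $\oplus$ nor $\veebar$. So $\beta$ is $q$, or it joins $q$ to another atom by $\otimes$ or $\barwedge$.

**Lemma 1.** *Let $I\in\mathit{SM}(P)$, and let $U\subseteq\mathit{At}(P)$ be a nonempty set of atoms of positive degree. Some rule $\alpha\leftarrow\beta$ of $P$ is exact in $I$, has a head atom in $U$, and satisfies $\mathit{pos}(\beta)\cap U=\emptyset$.*

For $I\in\mathit{SM}(P)$, put $D_0:=\emptyset$. Let $D_{k+1}$ consist of the propositional atoms that have degree $0$ or occur in the head of an exact rule with $\mathit{pos}(\beta)\subseteq D_k$. By induction $D_k\subseteq D_{k+1}$. The *rank* $\rho(p)$ is the least $k$ with $p\in D_k$; Lemma 1 will show that it exists.

For $I\in\mathit{SM}(\Pi)$, extend $I$ to a stable model of $P$ by Proposition 1. Let $\mathcal A^o_I$ give $p$ the value $I(p)$ and $r_p$ the value $\rho(p)$. In the other direction, let $I_{\mathcal A}$ be the restriction of a structure $\mathcal A$ to $\mathit{At}(\Pi)$.

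**Theorem 2 (main theorem).** *Let $\Pi$ be a program, not necessarily HCF, with head connectives among $\barwedge,\oplus$ and non-recursive $\oplus$ in rule bodies. Let $\Gamma=\mathit{ocomp}(\mathit{shift}(\mathit{simp}(\Pi)))$. If $I\in\mathit{SM}(\Pi)$, then $\mathcal A^o_I\models\Gamma$. If $\mathcal A\models\Gamma$, then $I_{\mathcal A}\in\mathit{SM}(\Pi)$.*

Only the first line of (1) occurs here, so $\Gamma$ is the theory of AP. Their witness, however, uses *iteration ranks*. Starting from $J_0=0$, let

$$
J_{k+1}(p):=\max\{J_k(\gamma^I)\mid p\leftarrow\gamma\in\mathit{shift}(P)\},
$$

and let $s(p)$ be the least $k\ge1$ with $J_k(p)=I(p)$. An atom may reach its final degree no later than the atoms in its body, and then these ranks can fail.

**Example 3.** The program $\{q\leftarrow1,\ p\leftarrow q\oplus1\}$ meets all hypotheses of AP's theorem. Both atoms reach degree $1$ in the first iteration, so $s(p)=s(q)=1$. But (2) requires $r_p=1+r_q$. The ranks defined above are $\rho(q)=1$ and $\rho(p)=2$. ∎

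Nothing is lost by the change of ranks.

**Proposition 2.** *Under the hypotheses of Theorem 2, if $I\in\mathit{SM}(P)$ together with its iteration ranks satisfies $\Gamma$, then $s=\rho$.*

## 5 Conclusions

For heads with $\barwedge,\oplus$ and non-recursive $\oplus$ in bodies, the correctness of ordered completion reduces to one truncation of a stable model. The argument needs only that a recursive body is bounded by each of its recursive atoms, which explains why head cycle freeness can be dropped. Some restriction on bodies must remain: as AP observe, $\{p\leftarrow p\oplus0.1\}$ has a stable model, but its ordered completion is unsatisfiable.

## References

Alviano, M. and Peñaloza, R. 2015. Fuzzy answer set computation via satisfiability modulo theories. *TPLP* 15, 4–5, 588–603. Statements are cited from arXiv:1507.03920.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Ann. Math. Artif. Intell.* 12, 53–87.

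Blondeel, M., Schockaert, S., Vermeir, D., and De Cock, M. 2014. Complexity of fuzzy answer set programming under Łukasiewicz semantics. *Int. J. Approx. Reasoning* 55, 9, 1971–2003.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 51–60.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Comput.* 9, 365–386.

Janhunen, T. 2004. Representing normal programs with clauses. In *ECAI 2004*, 358–362.

Janssen, J., Schockaert, S., Vermeir, D., and De Cock, M. 2012. Reducing fuzzy answer set programming to model finding in fuzzy logics. *TPLP* 12, 6, 811–842.

Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.* 6, 1, 1–5.

Lee, J. and Wang, Y. 2014. Stable models of fuzzy propositional formulas. In *JELIA 2014*, 326–339.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *ICLP 1994*, 23–37.

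Mushthofa, M., Schockaert, S., and De Cock, M. 2014. A finite-valued solver for disjunctive fuzzy answer set programs. In *ECAI 2014*, 645–650.

Mushthofa, M., Schockaert, S., and De Cock, M. 2015. Solving disjunctive fuzzy answer set programs. In *LPNMR 2015*.

Van Nieuwenborgh, D., De Cock, M., and Vermeir, D. 2007. An introduction to fuzzy answer set programming. *Ann. Math. Artif. Intell.* 50, 363–388.

## Appendix A: Proofs

The complete proof of the main theorem consists of the proofs of Proposition 1, Lemma 1 and Theorem 2. The other two proofs are not needed for it.

**Proposition 1.** *For every program $\Pi$, restriction to $\mathit{At}(\Pi)$ is a bijection from $\mathit{SM}(\mathit{simp}(\Pi))$ to $\mathit{SM}(\Pi)$.*

*Proof.* Steps (S2) and (S3) change neither the models of the program nor those of any reduct. Let $\Pi'$ arise from $\Pi$ by (S1), and write $(J,y)$ for $J$ extended by $a\mapsto y$. The least $y$ for which $(J,y)$ satisfies the added rule, reduced by $I$, is $J(\beta^I)$.

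If $(I,x)$ is stable for $\Pi'$, then $x=I(\beta)$. Otherwise $x$ could be lowered to $I(\beta)$ without violating the reduct, since $a$ occurs in no other head.

So consider $I':=(I,I(\beta))$. It satisfies $\Pi'$ if and only if $I$ satisfies $\Pi$, and corresponding negated subexpressions have equal values under $I$ and $I'$. If $J\subset I$ satisfies $\Pi^I$, then $(J,J(\beta^I))\subset I'$ satisfies $\Pi'^{I'}$. Conversely, suppose $(J,y)\subset I'$ satisfies $\Pi'^{I'}$. Then $y\ge J(\beta^I)$, so $J\models\Pi^I$ by monotonicity. Also $J\ne I$, since $J=I$ would force $y=I(\beta)$. Thus $I'$ is stable if and only if $I$ is. ∎

**Theorem 1.** *If $\Pi$ is HCF and $\mathit{shift}$ is defined by (1), then restriction to $\mathit{At}(\Pi)$ is a bijection from $\mathit{SM}(\mathit{shift}(\Pi))$ to $\mathit{SM}(\Pi)$.*

*Proof.* Step (S2) preserves the dependency graph, so assume that no head contains $\barwedge$. Let $\Pi^\circ$ be the shifted program in which $\lceil\cdot\rceil$ is read as a monotone connective, namely the ceiling function.

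The least value of $q$ allowed by the reducts of $q\leftarrow\gamma$ and $q\leftarrow q\oplus q$ is $\lceil J(\gamma^I)\rceil$. The argument for (S1) used only this least value property and monotonicity. It therefore gives a bijection from $\mathit{SM}(\mathit{shift}(\Pi))$ to $\mathit{SM}(\Pi^\circ)$. It remains to show $\mathit{SM}(\Pi^\circ)=\mathit{SM}(\Pi)$.

Put $x=J(p_i)$, $m=I(\alpha_i)$ and $b=J(\beta^I)$. In the three cases of (1), the reduct of $p_i\leftarrow\beta_i$ says:

- for $\oplus$, that $x\ge b-m$;
- for $\otimes$, that $b=0$ or $x\ge\min\{1,b+1-m\}$;
- for $\veebar$, that $b\le m$ or $x\ge b$.

In each case, therefore, $J$ satisfies this reduct if and only if

$$
J(p_i)\odot I(\alpha_i)\ge J(\beta^I),\qquad\text{or else }\odot=\otimes\text{ and }J(p_i)=1.\tag{3}
$$

Taking $J=I$ shows that $\Pi$ and $\Pi^\circ$ have the same models: choose $i$ with $I(p_i)<1$, and if there is none, the head has value $1$. Fix such a model $I$. By (3) and monotonicity, every $J\subset I$ that satisfies $\Pi^I$ also satisfies $(\Pi^\circ)^I$.

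Conversely, let $J\subset I$ satisfy $(\Pi^\circ)^I$. Let $C$ be the first component of $\Pi$ on which $J$ and $I$ differ, and let $K$ equal $J$ on $C$ and $I$ elsewhere. Then $K\subset I$, and we check that $K\models\Pi^I$.

Take a rule $\alpha\leftarrow\beta$ of $\Pi$. If $K$ and $I$ agree on its head atoms, then $K(\alpha)=I(\alpha)\ge I(\beta)\ge K(\beta^I)$. Otherwise some head atom $p_i\in C$ has $J(p_i)<I(p_i)\le 1$. The atoms of $\mathit{pos}(\beta)$ lie in $C$ or earlier, where $K=J$, so $K(\beta^I)=J(\beta^I)$. This settles the case of an atomic head. For other heads, HCF gives $K(\alpha_i)=I(\alpha_i)$, and (3) yields $K(\alpha)\ge K(\beta^I)$. ∎

**Lemma 1.** *Let $I\in\mathit{SM}(P)$, and let $U\subseteq\mathit{At}(P)$ be a nonempty set of atoms of positive degree. Some rule $\alpha\leftarrow\beta$ of $P$ is exact in $I$, has a head atom in $U$, and satisfies $\mathit{pos}(\beta)\cap U=\emptyset$.*

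*Proof.* Let $C$ be the first component that meets $U$, and let $v>0$ be the largest degree in $U\cap C$. For $0\le c<v$, define $J\subset I$ by

$$
J(p):=\min\{I(p),c\}\ \text{ if }p\in U\cap C,\qquad J(p):=I(p)\ \text{ otherwise}.
$$

As $c$ tends to $v$, $J$ tends to $I$. Since $P$ is finite, we can fix $c$ so that every rule with $\sum_iI(p_i)>I(\beta)$ also has $\sum_iJ(p_i)>I(\beta)$.

By stability, $J$ violates the reduct of some rule, and for that rule

$$
\textstyle\sum_iJ(p_i)<J(\beta^I)\le I(\beta)\le\sum_iI(p_i).\tag{4}
$$

The rule is exact by the choice of $c$. By (4), one of its head atoms $p$ was lowered, so $p\in U\cap C$ and $J(p)=c$.

Suppose $q\in\mathit{pos}(\beta)\cap U$. The component of $q$ is not later than $C$ because of the arc from $p$, and not earlier by the choice of $C$. So $q\in U\cap C$, and $(\ast)$ gives $J(\beta^I)\le J(q)\le c=J(p)$. This contradicts (4). ∎

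**Theorem 2.** *Let $\Pi$ be a program, not necessarily HCF, with head connectives among $\barwedge,\oplus$ and non-recursive $\oplus$ in rule bodies. Let $\Gamma=\mathit{ocomp}(\mathit{shift}(\mathit{simp}(\Pi)))$. If $I\in\mathit{SM}(\Pi)$, then $\mathcal A^o_I\models\Gamma$. If $\mathcal A\models\Gamma$, then $I_{\mathcal A}\in\mathit{SM}(\Pi)$.*

*Proof.* By Proposition 1 it suffices to work with stable models of $P$. Shifting $P$ adds no atoms, so $N=|\mathit{At}(P)|$. With $\beta_1:=\beta$ for atomic heads, each shifted rule $p_i\leftarrow\beta_i$ has $\mathit{pos}(\beta_i)=\mathit{pos}(\beta)$ and

$$
\textstyle I(\beta_i)=\max\{0,\ I(\beta)-\sum_{j\ne i}I(p_j)\}.\tag{5}
$$

Hence $I$ satisfies the shifted rule if and only if it satisfies the original one. Moreover, when $I(p_i)>0$, we have $I(p_i)=I(\beta_i)$ if and only if the original rule is exact. So the models of $\Gamma$ are the pairs of an interpretation $I$ and a map $r:\mathit{At}(P)\to[1..N]$ such that

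- **(a)** $I\models P$;
- **(b)** each $p\in\mathit{At}(P)$ with $I(p)>0$ occurs in the head of an exact rule whose body satisfies $r(p)=1+\max_{q\in\mathit{pos}(\beta)}r(q)$.

The support required by the completion is already contained in (b).

$(\Rightarrow)$ Let $I\in\mathit{SM}(P)$, so (a) holds. Suppose $D_{k+1}=D_k\ne\mathit{At}(P)$. Then all atoms of $U:=\mathit{At}(P)\setminus D_k$ have positive degree, and Lemma 1 puts one of them in $D_{k+1}$, a contradiction. The sets $D_k$ thus grow strictly until they exhaust $\mathit{At}(P)$, and $\rho$ takes values in $[1..N]$.

For $I(p)>0$, take the exact rule that puts $p$ in $D_{\rho(p)}$, and let $m=\max_{q\in\mathit{pos}(\beta)}\rho(q)$. Then $m<\rho(p)$, and the same rule puts $p$ in $D_{m+1}$. Hence $\rho(p)=m+1$, which is (b).

$(\Leftarrow)$ Let $I$ and $r$ satisfy (a) and (b), and let $J\subset I$. Among the atoms with $J(p)<I(p)$, choose one with least $r(p)$, and take its rule from (b). The atoms of $\mathit{pos}(\beta)$ have smaller rank, so $J$ and $I$ agree on them. Therefore

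$$
\textstyle J(\beta^I)=I(\beta)=\sum_iI(p_i)>\sum_iJ(p_i),
$$

and $J\not\models P^I$. Thus $I\in\mathit{SM}(P)$. ∎

**Proposition 2.** *Under the hypotheses of Theorem 2, if $I\in\mathit{SM}(P)$ together with its iteration ranks satisfies $\Gamma$, then $s=\rho$.*

*Proof.* Since $I\models\mathit{shift}(P)$, every $J_k$ is contained in $I$. If $J_k$ agrees with $I$ on $D_k$, then $J_{k+1}$ agrees with $I$ on $D_{k+1}$. This is clear for atoms of degree $0$, and follows from (5) for the others. Hence $s\le\rho$. If $s$ satisfies (b), induction on $s(p)$ gives $p\in D_{s(p)}$, so $\rho\le s$. ∎
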